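\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lst}{L^{\mathrm{st}}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

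\title{Learning a regularizer without the forward operator:\\ the Hilbert--Schmidt threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse problem $y=Ax+\eps$, where $x$ is a Gaussian signal in a Hilbert space $X$ and $\eps$ is Gaussian noise. Alberti, De Vito, Lassas, Ratti and Santacesaria showed that the optimal Tikhonov regularizer does not depend on $A$ and can be learned from samples of $x$ alone. We determine when this can be done uniformly in the operator and in the discretization. Let the smoothness of $x$ be described by a compact embedding $j\colon H\to X$. At any fixed accuracy, the number of samples needed to learn a regularizer without knowing $A$ is of order $\|j\|_{\HS}^2$. The lower bound holds for arbitrary regularizers, convex or not, and for posterior means under arbitrary learned priors. If $j$ is not Hilbert--Schmidt, every such method fails on a problem that does not depend on the sample size: along a sequence of refinements the optimal error tends to zero, while the method does no better than ignoring the data. In contrast, if $A$ is known during training, a Tikhonov regularizer can be learned for every compact $j$, uniformly in the discretization. For signals in the Sobolev space $H^\sigma(\mathbb T^d)$, the forward operator can therefore be left out of the training exactly when $\sigma>d/2$.
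\end{abstract}

\section{Introduction}

Solving an inverse problem takes a model of the measuring device and a model of the signals. Variational regularization \cite{engl} keeps the two apart. With whitened data $y=Ax+\eps$, one solves
\begin{equation}\label{eq:var}
\min_{x}\ \tfrac12\|Ax-y\|^2+J(x),
\end{equation}
where the device enters through $A$ and the signals through $J$. The Bayesian approach \cite{stuart} makes the same division between likelihood and prior. It has thus become common to learn $J$, or the prior, once from clean signals, and to combine it later with whichever operator is at hand \cite{arridge,ongie}. We call such a method \emph{blind}: the operator is used in the reconstruction, but not in the training.

Alberti, De Vito, Lassas, Ratti and Santacesaria \cite{ADLRS} gave this practice a theoretical basis. Among the Tikhonov regularizers $J(x)=\frac12\|B^{-1}(x-h)\|^2$, the mean squared error is minimized by taking for $h$ and $B^2$ the mean $\mu$ and the covariance $\Sigma$ of $x$, whatever $A$ is. If these are replaced by their empirical versions from $m$ signals, the excess error is $O(m^{-1/2})$, even in infinite dimension. This suggests that learning a regularizer needs no knowledge of $A$ and is insensitive to the discretization. However, the constants depend on $A$, and the result rests on a compatibility assumption that makes the total signal-to-noise ratio finite.

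In this work we determine how far these two conclusions can be pushed together. We take Gaussian signals and noise, so that the regularizer of \cite{ADLRS} gives the best of all estimators for every $A$, and any obstruction is due to learning alone. As in \cite{ADLRS}, smoothness is described by a compact embedding $j\colon H\to X$.

Our first contribution is a lower bound. We ask a method to compete, up to an additive error $\gamma\le1/2$ and for every $A$, with the linear reconstructions $W$ that satisfy $\|I-WA\|\le1$. The number of training signals that a blind method needs for this task obeys
\begin{equation}\label{eq:main}
c\,\|j\|_{\HS}^2\ \le\ m_{\mathrm{blind}}(\gamma)\ \le\ C\,\gamma^{-2}\,\|j\|_{\HS}^2,
\end{equation}
with absolute constants $c,C>0$. The lower bound places no restriction on the form of $J$, and also covers posterior means under learned priors. Up to a logarithm, it persists when a regularization parameter is tuned with full knowledge of the problem. The upper bound is attained by an explicit Tikhonov regularizer. If $A$ is available during training, compactness of $j$ is enough. For signals in $H^\sigma(\mathbb T^d)$ represented by $n$ Fourier modes, the sample complexities at fixed accuracy have the following orders.
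\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<\sigma<d/2$ & $\sigma=d/2$ & $\sigma>d/2$\\
\midrule
training with $A$ & $1$ & $1$ & $1$\\
training without $A$ & $n^{1-2\sigma/d}$ & $\log n$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Our second contribution concerns a fixed problem, compared with its own optimal regularizer as $m\to\infty$. A blind method whose excess error always tends to zero, uniformly in the discretization, exists if and only if $j$ is Hilbert--Schmidt. The counterexamples lie in the parameter class used in \cite{ADLRS}. With $A$ available, such a method always exists.

The analysis of \cite{ADLRS} has been extended to general parametric reconstructions \cite{ratti} and to sparsity-promoting regularizers \cite{sparse}; see \cite{nelsen} for a survey. These are upper bounds for a given operator. Ongie et al.\ \cite[Section~5.1]{ongie} argue informally that training without $A$ costs samples, because a whole distribution must be learned instead of a conditional one. We are not aware of an earlier proof of such a separation, and the mechanism found here is different: our method that knows $A$ uses the same empirical mean and covariance as the blind one. Other known obstructions are present even with infinitely many samples. For non-Gaussian signals, the regularizer that yields the posterior mean depends on the operator and on the noise level \cite{gribonval,machart,liu}, and a gap also appears when the data term ignores the noise covariance \cite{banert}. Neither effect occurs in our setting. An early relative of our examples is Seidman's construction \cite{seidman}, in which least squares on subspaces that are not adapted to the operator fails to converge.

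Section~\ref{sec:setting} fixes the framework. Section~\ref{sec:lower} states the lower bounds and describes the example behind them. Section~\ref{sec:upper} gives the matching positive results, and Section~\ref{sec:concl} lists what remains open. The proofs are collected in the Appendix.

\section{Setting the stage}\label{sec:setting}

\subsection{The signals and the measurements}

Let $X$ be a real separable Hilbert space, of finite or infinite dimension. Let $j\colon H\to X$ be a compact embedding of a Hilbert space, with dense range and $\|j\|=1$. We denote its singular values by $1=s_1\ge s_2\ge\cdots$, with $s_n=0$ for $n>\dim X$, and its left singular vectors by $e_n$. With $Se_n=s_ne_n$, we have
\[
\|x\|_H=\|S^{-1}x\|,\qquad \|j\|_{\HS}^2=\sum_n s_n^2\in[1,+\infty].
\]

\begin{assumption}
The law $\pi=\cN(\mu,\Sigma)$ of $x$ belongs to the class $\cG$ of Gaussian laws with $\E\|x-\mu\|_H^2\le1$. The data are $y=Ax+\eps$, where $A\colon X\to\R^N$ is bounded and $\eps\sim\cN(0,I_N)$ is independent of $x$.
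\end{assumption}

The noise level and the noise covariance are thus absorbed into $A$. The parameter class of \cite[Section~4.1]{ADLRS}, with radius one, is
\[
\Theta=\{(h,B):\ \|h\|_H\le1,\ B=S\bar BS\ge0,\ \|\bar B\|_{\HS}\le1\}.
\]
Let $\cG_\Theta$ be the set of Gaussian laws with $\Sigma$ injective and $(\mu,\Sigma^{1/2})\in\Theta$. Since $\|\bar BS\|_{\HS}\le1$, we have $\cG_\Theta\subseteq\cG$.

\begin{example}[Sobolev smoothness]\label{ex:sob}
For $X=L^2(\mathbb T^d)$ and $H=H^\sigma(\mathbb T^d)$ we have $s_n\asymp n^{-\sigma/d}$. The embedding is compact for $\sigma>0$, and Hilbert--Schmidt exactly for $\sigma>d/2$. Images with jumps across edges belong to $H^\sigma$ only for $\sigma<1/2$.
\end{example}

Finer and finer discretizations of the data are described by a \emph{measurement sequence} $(a_i)_{i\ge1}$ in $X$, through the operators $A_Nx=(\ip{a_i}{x})_{i\le N}$.

\begin{rem}\label{rem:seq}
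Consider, as in \cite{ADLRS}, an operator $A\colon X\to Y$ and a Gaussian noise process with covariance $\Sigma_\eps$. Testing the data against vectors $v_i$ that are orthonormal for $\ip{\Sigma_\eps\cdot}{\cdot}$ gives the sequence $a_i=A^*v_i$. Every sequence arises in this way: take $Y=\ell^2$, $Ax=(\sigma_i\ip{a_i}{x})_i$ and $\Sigma_\eps=\operatorname{diag}(\sigma_i^2)$, with $\sigma_i\to0$ fast enough. The compatibility condition \cite[Assumption~2.8]{ADLRS} for $B=\Sigma^{1/2}$ is automatic for each finite $N$. For the full sequence it makes $\Sigma_\eps^{-1/2}A\Sigma^{1/2}$ Hilbert--Schmidt, so that $\sum_i\ip{\Sigma a_i}{a_i}<\infty$. We do not impose it.
\end{rem}

\subsection{The learning methods and their errors}

\begin{definition}\label{def:method}
A \emph{method} receives $m\ge1$ independent signals $x_1,\dots,x_m$ with law $\pi$ and an independent random seed. It is of one of two types.
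\begin{enumerate}[1.]
\item It returns a function $J\colon X\to[0,+\infty]$, not identically $+\infty$. The reconstruction $\bar x$ is a global minimizer of \eqref{eq:var}.
\item It returns a probability measure $\nu$ on $X$ with finite second moment. The reconstruction $\bar x$ is the mean of the posterior $\nu_y(dx)\propto e^{-\|Ax-y\|^2/2}\,\nu(dx)$.
\end{enumerate}
The output may depend on $m$, $N$, $j$ and $A$. The method is \emph{blind} if its output does not depend on $A$. Its error $L=\E_{x,\eps}\|\bar x-x\|^2$ is a function of the training set and of the seed.\footnote{We assume that $J(x)$ is jointly Borel in $x$, the training set and the seed, and that $\nu$ is a Markov kernel. All $\sigma$-fields are completed, so that suprema over Borel subsets of $X$ are measurable. Ties in \eqref{eq:var} may be broken by any measurable rule, possibly using $A$. If a minimizer fails to exist with positive probability, we set $L=+\infty$.}
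\end{definition}

For a linear map $W\colon\R^N\to X$ and a positive trace-class operator $C$, put
\[
\ell(W,C)=\tr\big[(I-WA)C(I-WA)^*\big]+\|W\|_{\HS}^2,\qquad W_C=CA^*(ACA^*+I)^{-1}.
\]
Completing the square gives
\begin{equation}\label{eq:square}
\ell(W,C)=\ell(W_C,C)+\|(W-W_C)(ACA^*+I)^{1/2}\|_{\HS}^2 .
\end{equation}
A \emph{Tikhonov method} returns $J(x)=\frac12\inf\{\|x'\|^2: x=h+Bx'\}$, with $B$ positive and Hilbert--Schmidt. Its reconstruction is $h+W_{B^2}(y-Ah)$ \cite[Appendix~A.2]{ADLRS}, so that
\begin{equation}\label{eq:tik}
L=\ell(W_{B^2},\Sigma_h),\qquad \Sigma_h=\Sigma+(\mu-h)\otimes(\mu-h).
\end{equation}
The affine map $y\mapsto\mu+W(y-A\mu)$ has error $\ell(W,\Sigma)$. We use two benchmarks:
\[
L^\star=\ell(W_\Sigma,\Sigma),\qquad \Lst=\inf\{\ell(W,\Sigma):\ \|I-WA\|\le1\}.
\]
The first is the error of the optimal regularizer $(\mu,\Sigma^{1/2})$. The second is the error of the best \emph{stable} linear reconstruction. Classical Tikhonov regularization and truncated SVD are stable in this sense. We always have $L^\star\le\Lst$, with equality when $\Sigma$ commutes with $A^*A$. For a measurement sequence, $L_N$ and $L_N^\star$ refer to $A_N$.

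\section{Learning without the forward operator: the lower bounds}\label{sec:lower}

For a centered law in $\cG$, the reconstruction $\bar x=0$ has error $\tr\Sigma\le1$. With fewer than $c\|j\|_{\HS}^2$ signals, a blind method cannot guarantee much less, even on problems that are easy to solve.

\begin{thm}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $c>0$, depending only on $\gamma$, with the following property. If $m\le c\|j\|_{\HS}^2$, then for every blind method there are an operator $A$ and a centered law $\pi\in\cG$ such that
\[
\Lst\le\gamma\qquad\text{and}\qquad \Prob(L\ge1-\gamma)\ge1-\gamma .
\]
\end{thm}

When $\|j\|_{\HS}=+\infty$, a single problem works for all sample sizes.

\begin{thm}\label{thm:never}
Suppose that $j$ is not Hilbert--Schmidt. There are integers $N_k\to\infty$ and a random pair, made of a centered law $\pi\in\cG_\Theta$ with $\tr\Sigma\ge1/4$ and of a measurement sequence, such that $L_N^\star\to0$ for every realization and, for every blind method, almost surely
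\[
\liminf_{k\to\infty}L_{N_k}\ge\tr\Sigma\qquad\text{for all }m\ge1 .
\]
In particular, each blind method has a deterministic pair for which this holds almost surely.
\end{thm}

In practice, a learned $J$ is often multiplied by a weight $\lambda$ that is tuned for each problem. This changes the bounds by at most a logarithm.

\begin{proposition}\label{prop:tuned}
For a blind method of the first type, replace $J$ by $\lambda J$, where $\lambda>0$ is any measurable function of $A$, $\pi$, the training set and the seed. Then Theorem~\ref{thm:lower} holds with $\|j\|_{\HS}^2$ replaced by
\[
T_{\log}=\sup_{n\le\dim X}\ \frac{s_1^2+\dots+s_n^2}{\log(2n/s_n)},
\]
and Theorem~\ref{thm:never} holds if $T_{\log}=+\infty$. In Example~\ref{ex:sob}, this is the case for $\sigma<d/2$.
\end{proposition}

The proofs are in Appendices~\ref{app:family}--\ref{app:tuned}. We describe the example behind Theorem~\ref{thm:lower} and what it shows.

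\begin{itemize}
\item Almost all the energy of the signal is in $u=\ip{x}{e_1}$. The other coordinates, rescaled, form a vector $z$, and
\[
y_0=\alpha u+\eps_0,\qquad y_1=z+u\,g_1+\eps_1,\qquad z=R\sum_{l=1}^r\xi_l\,g_l .
\]
Here $1\ll\alpha\ll R$ are constants and the $\xi_l$ are standard Gaussian. The $g_l$ are nearly orthonormal vectors, drawn at random once and for all, and $r$ is a large multiple of $m$. The estimate $y_0/\alpha$ solves the problem.

\item The data term treats $\ip{g_1}{y_1}\approx u+R\xi_1$ as a second measurement of $u$. It ruins the reconstruction unless $J$ lets $z$ follow the data along $g_1$. The training set reveals only $m$ combinations of the $r$ vectors, so $J$ must let $z$ follow the data in most directions. The noise then costs an error of order $\|j\|_{\HS}^2/m$.

\item The main difficulty is to turn this into a proof for an arbitrary $J$. We show that the noise $\eps_1$ makes all near-minimizers of bounded norm almost orthogonal to the unseen part of $g_1$. That a random linear perturbation isolates minimizers is an old idea in combinatorial optimization \cite{MVV}; we need a Gaussian version that is free of the dimension. Posterior means are reduced to minimizers through the Poisson representation of sampling \cite{maddison,li}.

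\item The value $\tr\Sigma$ in Theorem~\ref{thm:never} is optimal, since the blind choice $h=0$, $B=0$ attains it. By Jensen's inequality, both theorems also apply to reconstruction by a sample from $\nu_y$.

\item There is no conflict with \cite[Theorem~4.2]{ADLRS}, which applies to each $A_N$ in Theorem~\ref{thm:never}. The theorem shows that its constants cannot be made uniform in $N$ by any blind method.
\end{itemize}

\section{Matching the lower bounds: the sample error}\label{sec:upper}

Let $\wh\mu=\frac1m\sum_l x_l$ and $\wh\Sigma=\frac1m\sum_l(x_l-\wh\mu)\otimes(x_l-\wh\mu)$. The unsupervised choice $(\wh\mu,\wh\Sigma^{1/2})$ of \cite{ADLRS} needs a correction in our setting, however smooth the signals are.

\begin{example}[Collapse of the empirical covariance]
Let $\dim X=\infty$, $m\ge2$, and let $\Sigma$ be injective with eigenpairs $(\lambda_i,\phi_i)$. Denoising with $\Sigma_\eps=\Sigma$ corresponds to $a_i=\lambda_i^{-1/2}\phi_i$, and $L_N^\star\to\frac12\tr\Sigma$. Write $\wh\Sigma=ZZ^*$, where $Z$ has $m-1$ independent $\cN(0,\Sigma/m)$ columns. The matrix $U=A_NZ$ has independent $\cN(0,1/m)$ entries, so almost surely $\|W_{\wh\Sigma}\|_{\HS}\le\|Z\|_{\HS}/s_{\min}(U)\to0$ as $N\to\infty$. Since $\|A_N\Sigma^{1/2}\|=1$, formula \eqref{eq:tik} gives $\liminf_NL_N\ge\tr\Sigma$.
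\end{example}

\subsection{Without the operator: shrinkage}

The remedy is to inflate $\wh\Sigma$ and to add a fixed operator, in the spirit of covariance shrinkage \cite{ledoit}.

\begin{thm}\label{thm:blind}
There is an absolute constant $C_0$ such that the following holds. Let $\tau\ge1$, suppose that $\delta=C_0\|j\|_{\HS}\sqrt{\tau/m}\le1$, and consider the blind Tikhonov method
\[
h=\wh\mu,\qquad B^2=(1+\delta)\,\wh\Sigma+\delta\,\|j\|_{\HS}^{-2}\,S^2 .
\]
For every $\pi\in\cG$, with probability at least $1-2e^{-\tau}$, simultaneously for all $N$, $A$ and $W$,
\[
L\le\ell(W,\Sigma)+5\delta\,\|I-WA\|^2 .
\]
\end{thm}

Taking $W=W_\Sigma$ recovers the rate $m^{-1/2}$ of \cite{ADLRS}, with a constant that depends on the operator and on the noise only through $\|I-W_\Sigma A\|$.

\subsection{With the operator: a least favourable covariance}

If $A$ is known, the added variance can be placed where it is needed. We use the least favourable covariance of robust filtering \cite{verdu}; see \cite{nguyen,zhang} for its Wasserstein versions. Let $X_0\subseteq X$ be spanned by the ranges of $A^*$ and $\wh\Sigma$, together with a nonzero vector of $\ker A$ if there is one. For $\delta>0$, set
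\begin{equation}\label{eq:aware}
h=\wh\mu,\qquad B^2=\wh\Sigma+F^\star,\qquad F^\star\in\operatorname*{arg\,max}_F\ \min_W\ \ell(W,\wh\Sigma+F),
\end{equation}
where $F$ ranges over the compact set of positive operators with range in $X_0$ and $\tr F\le\delta$. Define
\[
\varrho_m=\inf_{n\ge1}\Big\{s_{n+1}^2+\Big(\frac{s_1^2+\dots+s_n^2}{m}\Big)^{1/2}\Big\}.
\]
Then $\varrho_m\to0$ for every compact $j$. If $s_n\lesssim n^{-s}$ with $0<s<1/2$, then $\varrho_m\lesssim m^{-2s/(2s+1)}$.

\begin{thm}\label{thm:aware}
For every $\pi\in\cG$, with probability at least $1-6\varrho_m/\delta$, the Tikhonov method \eqref{eq:aware} satisfies, simultaneously for all $N$, $A$ and $W$,
\[
L\le\ell(W,\Sigma)+2\delta\,\|I-WA\|^2 .
\]
\end{thm}

\subsection{The threshold}

Let $m_{\mathrm{all}}(\gamma)$ be the least $m$ for which some method satisfies $\Prob(L\le\Lst+\gamma)\ge3/4$ for all $A$ and all $\pi\in\cG$. Let $m_{\mathrm{blind}}(\gamma)$ be the same quantity for blind methods.

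\begin{cor}\label{cor:complexity}
For $0<\gamma\le1/2$, the bounds \eqref{eq:main} hold, whereas $m_{\mathrm{all}}(\gamma)\le\min\{m:\varrho_m\le\gamma/48\}$.
\end{cor}

We call a method \emph{consistent} on a class of laws if, for every $\pi$ in the class and every measurement sequence, $\sup_N(L_N-L_N^\star)\to0$ in probability as $m\to\infty$. No stability condition is involved here.

\begin{cor}\label{cor:dichotomy}
For every compact $j$, the method \eqref{eq:aware} with $\delta=\sqrt{\varrho_m}$ is consistent on $\cG$. Moreover, the following are equivalent:
\begin{enumerate}[(i)]
\item $j$ is Hilbert--Schmidt;
\item some blind Tikhonov method is consistent on $\cG$;
\item some blind method is consistent on $\cG_\Theta$.
\end{enumerate}
\end{cor}

The results of this section are proved in Appendix~\ref{app:upper}.

\section{Conclusions and limitations}\label{sec:concl}

For Gaussian signals, one quadratic regularizer is optimal for all forward operators. It can be learned without the operator, uniformly in the discretization, precisely when the smoothness embedding is Hilbert--Schmidt. In that case a quadratic regularizer suffices. Otherwise no richer class of regularizers or priors helps, while knowledge of the operator does.

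Our lower bounds are worst-case statements. The hard operators are aligned with a weak component of the signal, and we make no claim about a particular imaging modality. We do not cover methods that change the data term, choose $\lambda$ as a function of $y$, or stop at a local minimizer. We have not determined the optimal dependence on $\gamma$ in \eqref{eq:main}, nor whether the logarithm in Proposition~\ref{prop:tuned} is needed.

\appendix
\section{Appendix}

\subsection{A family of hard problems}\label{app:family}

Fix integers $r>p\ge1$, numbers $R,M\ge1$, and a finite set $\cI$ of indices larger than $p$. Put
\[
T=\sum_{n\in\cI}s_n^2,\qquad \Lambda=\operatorname{diag}(s_n^2/T)_{n\in\cI},
\]
so that $\tr\Lambda=1$ and $\tr\Lambda^2\le\|\Lambda\|\le1/T$. For $x\in X$ define
\[
u(x)=(\ip{x}{e_i})_{i\le p}\in\R^p,\qquad z(x)=\sqrt{T/M}\,\big(s_n^{-1}\ip{x}{e_n}\big)_{n\in\cI}\in\R^{\cI}.
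\]
If $x_\cI$ is the projection of $x$ onto the span of $\{e_n\}_{n\in\cI}$, then
\begin{equation}\label{eq:norms}
\|x_\cI\|^2=M\|\Lambda^{1/2}z(x)\|^2\ \le\ \|x_\cI\|_H^2=\frac MT\|z(x)\|^2 .
\end{equation}
Let $\Gamma$ be a matrix with $r$ independent $\cN(0,\Lambda)$ columns, and let $G$ consist of its first $p$ columns.

\emph{The signal.} Let $(u,\xi,\zeta,x^\perp)$ be centered, jointly Gaussian and independent of $\Gamma$; we call these the latent variables. We require that $u\in\R^p$, $\xi\sim\cN(0,I_r)$ and $\zeta\in\R^\cI$ be mutually independent, with $\E\|u\|^2\le1$ and $\E\|\zeta\|^2\le1$. The signal $x$ is defined by
\begin{equation}\label{eq:signal}
u(x)=u,\qquad z(x)=R\,\Gamma\xi+\zeta,
\end{equation}
and its remaining coordinates are given by $x^\perp$. Its law given $\Gamma$ is $\pi$. The training signals are built from the same $\Gamma$ and from independent copies of the latent variables.

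\emph{The operator.} Let $A_0$ be a deterministic matrix with $p$ columns and $\|A_0\|\le\kappa$, whose rows include those of $\alpha I_p$ for some $\alpha\ge1$. Set
\begin{equation}\label{eq:operator}
Ax=\big(A_0u(x),\ z(x)+Gu(x)\big),
\end{equation}
and split $y=(y_0,y_1)$ and $\eps=(\eps_0,\eps_1)$ accordingly.

Let $\omega$ denote $\Gamma$, the latent variables of the training set and the seed. We write $\E_\omega$ and $\Prob_\omega$ for conditioning on $\omega$, so that $L=\E_\omega\|\bar x-x\|^2$.

\begin{proposition}\label{prop:key}
For all $p$, $\kappa$ and $\gamma\in(0,1)$ there are $R,M,D\ge1$, depending only on these three numbers and with $D\ge4R^2/\gamma$, such that the following holds. If
\begin{equation}\label{eq:regime}
r\ge D(m+1),\qquad T\ge DMr,
\end{equation}
then every blind method satisfies $L\ge\E\|u\|^2-\gamma$ with probability at least $1-\gamma$ over $\omega$.
\end{proposition}

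\subsection{Bounded minimizers do not see the signal}\label{app:lemma}

In this subsection, $J$ is a function of the training set, of the seed, and possibly of a second independent seed that is not part of $\omega$. We denote by $\wh x$ a minimizer of \eqref{eq:var}, when one exists, and put $\wh u=u(\wh x)$.

\begin{lemma}\label{lem:decouple}
For all $p$, $\kappa$, $K\ge1$ and $\eta\in(0,1)$ there are $R,D_0\ge1$ and $\beta\in(0,1]$, depending only on these four numbers, such that the following holds. Assume \eqref{eq:regime} with some $D\ge D_0$ and $M\ge1$, and let
\[
\cB=\{\tilde x\in X:\ \|u(\tilde x)\|\le K,\ \|\Lambda^{1/2}z(\tilde x)\|\le\beta\}.
\]
On an extension of the probability space there is a random vector $u^\circ$ such that $\|u^\circ\|\le\sqrt pK$, the pair $(u^\circ,\omega)$ is independent of $u$, and
\[
\Prob\big(\wh x\in\cB,\ \|\wh u-u^\circ\|>\eta\big)\le\eta .
\]
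\end{lemma}

\begin{proof}
We define five events $E_1,\dots,E_5$, and choose the constants at the end so that each fails with probability at most $\eta/5$. We assume that $D\ge\max\{p,R^2\}$. We write $f_i$ for the canonical basis vectors of $\R^p\subseteq\R^r$, and abbreviate $\tilde u=u(\tilde x)$, $\tilde z=z(\tilde x)$.

\emph{Step 1: what the training set reveals.} Split the latent vector of the test signal as $\xi=\theta+\xi^\flat$, with $\theta\in\R^p$ and $\xi^\flat\perp\R^p$. Let $\Pi$ be the orthogonal projection of $\R^r$ onto the span of $\xi^\flat$ and of the $m$ copies of $\xi$ used in the training set. Write $G=G'+G''$, where $G'$ and $G''$ consist of the first $p$ columns of $\Gamma\Pi$ and of $\Gamma(I-\Pi)$.

Let $\cF$ be generated by the latent variables of the training set, the seeds, $\xi^\flat$, $\zeta$ and $\Gamma\Pi$. Then $J$, $G'$ and $z^\flat=R\Gamma\xi^\flat+\zeta$ are $\cF$-measurable, while $(u,\theta,\eps)$ is independent of $(\cF,\Gamma)$. The rows of $\Gamma$ are independent isotropic Gaussian vectors. Hence, given $\cF$, the column $G''f_i$ has law $\cN(0,\vartheta_i\Lambda)$, with $\vartheta_i=\|(I-\Pi)f_i\|^2\le1$. Since $f_i\perp\xi^\flat$, rotation invariance in the orthogonal complement of $\xi^\flat$ gives $\E\|\Pi f_i\|^2=m/(r-1)\le1/D$. Therefore
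\begin{equation}\label{eq:Gprime}
\E\|G'\|_{\HS}^2\le p/D .
\end{equation}

With $v=u+R\theta$ we have $y_1=z^\flat+G''v+(\eps_1+G'v)$. Given all the variables other than $\eps_1$, the law of $\eps_1+G'v$ is within $\|G'v\|$ of $\cN(0,I)$ in total variation. By maximal coupling, there is a standard Gaussian vector $\eps'$, independent of all those variables, such that $E_1=\{\eps'=\eps_1+G'v\}$ satisfies
\begin{equation}\label{eq:E1}
\Prob(E_1^c)\le\E\|G'v\|\le\sqrt{p(1+pR^2)/D}.
\end{equation}
Put $b=z^\flat+\eps'$. On $E_1$ we have $y_1=b+G''v$.

\emph{Step 2: expansion of the functional.} If $J=+\infty$ on $\cB$, no minimizer lies in $\cB$. On this event, which belongs to $\cF$, we replace $J$ by $0$ in the definitions below. Let
\[
Q(\tilde x)=J(\tilde x)+\tfrac12\|\tilde z\|^2+\ip{G'\tilde u}{\tilde z},\qquad
\Phi(w)=\sup_{\tilde x\in\cB}\{\ip{w}{\tilde z}-Q(\tilde x)\}.
\]
The function $\Phi$ is finite and $\cF$-measurable, and
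\begin{equation}\label{eq:lip}
|\Phi(w)-\Phi(w')|\le\beta\,\|\Lambda^{-1/2}(w-w')\| .
\end{equation}
The function $\Delta(\tilde x)=\Phi(b)+Q(\tilde x)-\ip{b}{\tilde z}$ has infimum zero on $\cB$. On $E_1$, up to a term independent of $\tilde x$, the functional in \eqref{eq:var} equals
\begin{equation}\label{eq:expand}
\Delta(\tilde x)-R\ip{\theta}{\tilde u}+\ip{G''(\tilde u-v)}{\tilde z}+\rho(\tilde u),
\end{equation}
where
\[
\rho(\tilde u)=\tfrac12\|A_0\tilde u\|^2+\tfrac12\|G\tilde u\|^2-\ip{A_0^*y_0+G^*y_1-R\theta}{\tilde u}.
\]
We bound $\rho$ independently of $R$. We have $\E\|G\|_{\HS}^2=p$, $\E\|A_0^*y_0\|\le\kappa^2+\kappa\sqrt p$, and
\[
G^*y_1-R\theta=G^*Gu+G^*(\zeta+\eps_1)+R\,(G^*\Gamma-\E\, G^*\Gamma)\,\xi .
\]
The first two terms have expected norms at most $p$ and $\sqrt{2p}$. Each entry of $G^*\Gamma$ has variance at most $2\tr\Lambda^2\le2/T$, so the third has expected squared norm at most $2R^2pr/T\le2p$. Thus $\E\sup_{\|\tilde u\|\le K}|\rho(\tilde u)|\le c_0$, with $c_0=c_0(p,\kappa,K)$. Define
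\[
E_2=\Big\{\sup_{\|\tilde u\|\le K}|\rho(\tilde u)|\le c_1\Big\},\qquad E_3=\{\|u\|+R\|\theta\|\le V\},
\]
with $c_1=5c_0/\eta$ and $V=5(1+R\sqrt p)/\eta$. By Markov's inequality, each fails with probability at most $\eta/5$.

\emph{Step 3: near-minimizers are almost orthogonal to $G''$.} Let $t=\sqrt p\,(K+V)(2KV+1)$. For each of the $2p$ vectors $g=\pm G''f_i$, set
\[
Y_g=\Phi(b+tg)-\Phi(b)=\sup_{\tilde x\in\cB}\{t\ip{g}{\tilde z}-\Delta(\tilde x)\}.
\]
Given $\cF$, the vector $\eps'+tg$ has the law of $(I+\vartheta_it^2\Lambda)^{1/2}\eps'$. The diagonal matrix $(I+\vartheta_it^2\Lambda)^{1/2}-I$ lies between $0$ and $t^2\Lambda/2$. Hence \eqref{eq:lip} gives
\[
\E[Y_g\mid\cF]\le\tfrac12\beta t^2\,\E\|\Lambda^{1/2}\eps'\|\le\tfrac12\beta t^2 .
\]
Next, condition on $(\cF,\eps')$. For every $\tilde x\in\cB$ the negative part satisfies $Y_g^-\le t|\ip{g}{\tilde z}|+\Delta(\tilde x)$, and the conditional mean of $|\ip{g}{\tilde z}|$ is at most $\beta$. Taking the infimum over $\tilde x$ yields $\E[Y_g^-\mid\cF,\eps']\le\beta t$. Consequently,
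\begin{equation}\label{eq:Yplus}
\E[Y_g^+\mid\cF]\le\beta(t^2/2+t).
\end{equation}
Let $E_4$ be the event that all the $Y_g$ are at most $1$, so that $\Prob(E_4^c)\le\sum_g\E Y_g^+$. On $E_4$ we have $t|\ip{G''f_i}{\tilde z}|\le\Delta(\tilde x)+1$ for all $i$ and all $\tilde x\in\cB$. On $E_3\cap E_4$, the choice of $t$ then gives
\begin{equation}\label{eq:cross}
|\ip{G''(\tilde u-v)}{\tilde z}|\le\frac{\Delta(\tilde x)+1}{2KV+1},\qquad\tilde x\in\cB .
\end{equation}

\emph{Step 4: a functional that does not involve $u$.} Let $F(\tilde x)=\Delta(\tilde x)-R\ip{\theta}{\tilde u}$ and $F_*=\inf_\cB F$. On $E_3$ we have $F_*\le KV$, and so $\Delta\le F-F_*+2KV$ on $\cB$. By \eqref{eq:cross}, on $E_2\cap E_3\cap E_4$ the expression \eqref{eq:expand} differs from $F$ on $\cB$ by at most $\frac12(F-F_*)+1+c_1$. Suppose that $E_1,\dots,E_4$ hold and that $\wh x\in\cB$. Comparing $\wh x$ with a minimizing sequence of $F$ in $\cB$, we obtain
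\begin{equation}\label{eq:near}
F(\wh x)-F_*\le c_2:=4(1+c_1).
\end{equation}
Note that $c_2$ does not depend on $R$.

\emph{Step 5: definition of $u^\circ$.} The function $\psi(w)=\sup_\cB\{\ip{w}{\tilde u}-\Delta(\tilde x)\}$ on $\R^p$ is convex and $K$-Lipschitz, it is independent of $\theta$, and $\psi(R\theta)=-F_*$. Put
\[
\phi_i(w)=\frac{\psi(Rw+\sqrt R\,f_i)-\psi(Rw)}{\sqrt R},\qquad u_i^\circ=\phi_i(\theta),\qquad u_i^-=\phi_i(\theta-f_i/\sqrt R).
\]
Then $|\phi_i|\le K$, and $u_i^-\le u_i^\circ$ by convexity. The pair $(u^\circ,\omega)$ is determined by $(\cF,\Gamma,\eps',\theta)$, so it is independent of $u$. The laws of $\theta$ and $\theta-f_i/\sqrt R$ are within $1/(2\sqrt R)$ in total variation, whence $\E(u_i^\circ-u_i^-)\le K/\sqrt R$.

If \eqref{eq:near} holds, then $\psi(R\theta+w)\ge\psi(R\theta)-c_2+\ip{w}{\wh u}$ for all $w$. Taking $w=\pm\sqrt Rf_i$ gives
\[
u_i^--c_2/\sqrt R\ \le\ \wh u_i\ \le\ u_i^\circ+c_2/\sqrt R .
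\]
Thus $\|\wh u-u^\circ\|\le Z:=pc_2/\sqrt R+\sum_i(u_i^\circ-u_i^-)$, and $\E Z\le p(c_2+K)/\sqrt R$. Let $E_5=\{Z\le\eta\}$.

\emph{Step 6: the constants.} First choose $R$ so that $p(c_2+K)/\sqrt R\le\eta^2/5$. This controls $E_5$ and fixes $V$ and $t$. Then choose $\beta$ so that $2p\beta(t^2/2+t)\le\eta/5$, which controls $E_4$ by \eqref{eq:Yplus}. Finally choose $D_0\ge\max\{p,R^2\}$ so that the right-hand side of \eqref{eq:E1} is at most $\eta/5$. On $E_1\cap\dots\cap E_5$, the condition $\wh x\in\cB$ implies $\|\wh u-u^\circ\|\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

Let $K=K(p,\gamma)\ge1$ be fixed at the end of the proof. Take $R,D_0,\beta$ from Lemma~\ref{lem:decouple} with $\eta=\gamma/(2K^2)$, and set
\[
D=\max\{D_0,4R^2/\gamma\},\qquad M=(52K^2/\beta^2)^2 .
\]

\emph{Step 1: reduction to a minimizer.} For a method of the first type, let $\wh x=\bar x$. For the second type we use the Poisson representation \cite{maddison,li}. With the second seed, generate independent points $x_i'$ with law $\nu$ and the arrival times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of unit rate. Define
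\[
J(\tilde x)=\inf\{\log(\tau_i/\tau_1):\ x_i'=\tilde x\},
\]
which does not depend on $A$. For fixed $y$ let $f(\tilde x)=e^{-\|A\tilde x-y\|^2/2}$. By the mapping theorem, the points $(\tau_i/f(x_i'),x_i')$ form a Poisson process with intensity $dt\otimes f\nu$. The minimizer $\wh x$ of \eqref{eq:var} is the mark of its first point, so it has law $\nu_y$ given $(\omega,x,y)$. In both cases, $\E[\wh x\mid\omega,x,y]=\bar x$.

\emph{Step 2: moment bounds.} The event $\Omega_1=\{M(R^2\|\Gamma\|_{\HS}^2+1)\le T\}$ fails with probability at most $M(R^2r+1)/T\le2R^2/D\le\gamma/2$. On $\Omega_1$ we have $\E_\omega\|x_\cI\|^2\le1$, by \eqref{eq:norms}, and $\|\Lambda^{1/2}G\|^2\le1/M$. Fix $\omega\in\Omega_1$. If $L>1$ there is nothing to prove, so assume $L\le1$. Then
\begin{equation}\label{eq:mom0}
\E_\omega\|u(\bar x)\|^2\le4,\qquad \E_\omega\|\Lambda^{1/2}z(\bar x)\|^2\le4/M .
\end{equation}
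We claim that
\begin{equation}\label{eq:mom}
\E_\omega\|\wh u\|^2\le6p,\qquad \E_\omega\|\Lambda^{1/2}z(\wh x)\|^2\le52p/\sqrt M .
\end{equation}
Only the second type needs an argument. Differentiating under the integral shows that the derivative of $(A\bar x)_k$ in the $k$-th coordinate of $y$ is the variance of $(A\,\cdot)_k$ under $\nu_y$ (the identity of \cite{hatsell}). It is nonnegative, so Gaussian integration by parts is justified by Tonelli's theorem and gives
\begin{equation}\label{eq:stein}
\E_\omega\big[(A\wh x-A\bar x)_k^2\big]=\E_\omega\big[(\eps)_k\,(A\bar x)_k\big].
\end{equation}
Summing over the rows of $\alpha I_p$ yields $\E_\omega\|\wh u-u(\bar x)\|^2\le2\sqrt p/\alpha$, and the first bound in \eqref{eq:mom} follows.

Next let $q(\tilde x)=z(\tilde x)+Gu(\tilde x)$. By \eqref{eq:mom0}, $\E_\omega\|\Lambda^{1/2}q(\bar x)\|^2\le16/M$. Summing \eqref{eq:stein} over the rows of $q$, with the diagonal entries of $\Lambda$ as weights, we get
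\[
\E_\omega\|\Lambda^{1/2}q(\wh x-\bar x)\|^2=\E_\omega\ip{\Lambda^{1/2}\eps_1}{\Lambda^{1/2}q(\bar x)}\le4/\sqrt M .
\]
Hence $\E_\omega\|\Lambda^{1/2}q(\wh x)\|^2\le20/\sqrt M$, and $\E_\omega\|\Lambda^{1/2}z(\wh x)\|^2\le40/\sqrt M+12p/M$. This proves \eqref{eq:mom}. By the choice of $M$, it follows that $\Prob_\omega(\wh x\notin\cB)\le7p/K^2$.

\emph{Step 3: the reconstruction is almost uncorrelated with $u$.} By Lemma~\ref{lem:decouple} and Markov's inequality, the event
\[
\Omega_2=\big\{\Prob_\omega(\wh x\in\cB,\ \|\wh u-u^\circ\|>\eta)\le K^{-2}\big\}
\]
fails with probability at most $\gamma/2$. If also $\omega\in\Omega_2$, then $\Prob_\omega(\|\wh u-u^\circ\|>\eta)\le8p/K^2$. We have $\E_\omega\ip{u^\circ}{u}=0$ by independence, and $\E\|u\|^4\le3$ since $u$ is Gaussian. H\"older's inequality gives
\[
\E_\omega\ip{u(\bar x)}{u}=\E_\omega\ip{\wh u-u^\circ}{u}
\le\eta+3^{1/4}\Big[\sqrt{6p}\,\Big(\frac{8p}{K^2}\Big)^{1/4}+\sqrt pK\Big(\frac{8p}{K^2}\Big)^{3/4}\Big].
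\]
The right-hand side is at most $c(p)K^{-1/2}$, and we choose $K$ so that this is at most $\gamma/2$. Then, on $\Omega_1\cap\Omega_2$,
\[
L\ge\E_\omega\|u(\bar x)-u\|^2\ge\E\|u\|^2-2\,\E_\omega\ip{u(\bar x)}{u}\ge\E\|u\|^2-\gamma .
\]
This concludes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and \ref{thm:never}}\label{app:thms}

We say that $\Gamma$ is \emph{truncated} if it is conditioned on $\|\Gamma\|_{\HS}^2\le2r$. This event has probability at least $1/2$, so truncation at most doubles the failure probability in Proposition~\ref{prop:key}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=1$, $A_0=\alpha=\kappa=\sqrt{2/\gamma}$, $u\sim\cN(0,1-\gamma/2)$, $\zeta=0$ and $x^\perp=0$. Take $R,M,D$ from Proposition~\ref{prop:key} with $\gamma/2$ in place of $\gamma$. Put $c=1/(5D^2M)$ and $r=\lceil D(m+1)\rceil\le3Dm$. If $m\le c\|j\|_{\HS}^2$, then $\|j\|_{\HS}^2-1\ge4D^2Mm>DMr$, so \eqref{eq:regime} holds with $\cI=\{2,\dots,n\}$ for some $n$.

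Let $\Gamma$ be truncated. By \eqref{eq:norms}, the mean of $\|x_\cI\|_H^2$ under $\pi$ is at most $2MR^2r/T\le2R^2/D\le\gamma/2$. Since $s_1=1$, it follows that $\pi\in\cG$. For $Wy=\alpha^{-1}y_0e_1$, the operator $WA$ is the orthogonal projection onto $e_1$, and so $\Lst\le\alpha^{-2}+\gamma/2=\gamma$. On the other hand, $L\ge1-\gamma$ with probability at least $1-\gamma$ over $\omega$. By Fubini's theorem, the same holds for some fixed value of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
\emph{Step 1: the construction.} We proceed in stages. Stage $k$ uses a truncated matrix $\Gamma_k$, these matrices are independent, and all the other parameters are deterministic. At the start, $p_1=1$, $\ip{x}{e_1}\sim\cN(0,1/4)$, and there are no measurements. Before stage $k$, the law of the first $p=p_k$ coordinates has been defined, and all the measurements depend only on these coordinates.

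At stage $k$ we first append the $p$ measurements $k\sqrt p\,u(x)$. Let $A_0$ be the matrix of all the measurements so far. Because the earlier matrices are truncated, $\|A_0\|$ has a deterministic bound $\kappa$. Take $R,M,D$ from Proposition~\ref{prop:key} with $\gamma=2^{-k}$, and set $r=\lceil D(k+1)\rceil$ and $\cI=\{p+r+1,\dots,p_{k+1}\}$. Since $\sum s_n^2=\infty$, we can take $p_{k+1}$ so large that
\begin{equation}\label{eq:choiceT}
T\ge DMr,\qquad \sigma:=R\sqrt{M/T}\le2^{-k-2}\,s_{p+r}/(3r).
\end{equation}
We append the measurements $z(x)+Gu(x)$, built from $\Gamma_k$, and call $N_k$ the total number of measurements. Thus $A_{N_k}$ has the form \eqref{eq:operator}.

The coordinates of $x$ with indices $p+1,\dots,p_{k+1}$ are defined as
\[
\sigma\,S\,V_k\,\xi+\sigma'\chi,\qquad V_k=\begin{pmatrix}I_r\\ \Gamma_k\end{pmatrix},
\]
where $\xi$ and $\chi$ are new independent standard Gaussian vectors and $S$ is restricted to these indices. Then \eqref{eq:signal} holds with $\zeta=\sigma'z(\chi)$. We take $\sigma'>0$ so small that $\E\|\zeta\|^2\le1$ and $\sigma'\sqrt{p_{k+1}}\le2^{-k-2}s_{p_{k+1}}^2$.

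\emph{Step 2: the law belongs to $\cG_\Theta$.} The covariance is block diagonal and injective. Its $k$-th block is $\Sigma_k=\sigma^2UU^*+\sigma'^2I$, with $U=SV_k$. We have
\[
(UU^*)^{1/2}=U(U^*U)^{-1/2}U^*,\qquad U^*U\ge s_{p+r}^2I,\qquad \|\Sigma_k^{1/2}-\sigma(UU^*)^{1/2}\|\le\sigma' .
\]
Since $\|V_k\|_{\HS}^2\le3r$, it follows that
\[
\|S^{-1}\Sigma_k^{1/2}S^{-1}\|_{\HS}\le\frac{3r\sigma}{s_{p+r}}+\frac{\sigma'\sqrt{p_{k+1}}}{s_{p_{k+1}}^2}\le2^{-k-1}.
\]
Adding the first coordinate, $\|S^{-1}\Sigma^{1/2}S^{-1}\|_{\HS}\le\frac12+\sum_{k\ge1}2^{-k-1}=1$. Hence $\pi\in\cG_\Theta$ and $1/4\le\tr\Sigma\le1$. In particular, $\E\|u\|^2\le1$ at every stage.

\emph{Step 3: the errors.} Let $d_k=\sum_{n>p_k}\ip{\Sigma e_n}{e_n}$, which tends to zero. Using only the measurements $k\sqrt{p_k}\,u(x)$ gives $L^\star_{N_k}\le k^{-2}+d_k$. As $L_N^\star$ is nonincreasing, $L_N^\star\to0$.

Fix $m$ and let $k\ge m$. Given $(\Gamma_l)_{l\ne k}$, we are in the setting of Appendix~\ref{app:family}, with $\Gamma$ truncated, and \eqref{eq:regime} holds. Therefore $L_{N_k}\ge\tr\Sigma-d_k-2^{-k}$, except with probability at most $2^{1-k}$. The Borel--Cantelli lemma and a countable union over $m$ give the claim. The last assertion of the theorem follows from Fubini's theorem.
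\end{proof}

\subsection{Proof of Proposition~\ref{prop:tuned}}\label{app:tuned}

In the setting of Appendix~\ref{app:family}, $\lambda$ is a function of $\omega$, hence of $(\cF,\Gamma)$. In the proof of Lemma~\ref{lem:decouple}, the $\cF$-measurability of the regularizer was used only to obtain \eqref{eq:Yplus}. Indeed, Step~5 only needs $\psi$ to be determined by $(\cF,\Gamma,\eps')$. We now find a substitute for \eqref{eq:Yplus}. Let $n=\max\cI$.

Subtracting a constant, assume $\inf_\cB J=0$. For deterministic $\lambda>0$, let $\Phi_\lambda$ and $Y_g(\lambda)$ be built from $\lambda J$. For $\lambda=0$, use the function equal to $0$ where $J$ is finite and to $+\infty$ elsewhere. Then $\Phi_\lambda(w)$ is continuous and nonincreasing in $\lambda\in[0,\infty)$, and
\[
\sup_\lambda|\Phi_\lambda(b)|\le\sup_{\tilde x\in\cB}\big|\ip{b-G'\tilde u}{\tilde z}-\tfrac12\|\tilde z\|^2\big| .
\]
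Since $R^2r\le T\le n$, we have $\|\tilde z\|\le\sqrt n/s_n$ on $\cB$ and $\E\|b\|\le3\sqrt n$. With \eqref{eq:Gprime}, the right-hand side has mean at most $5Kn/s_n^2$.

Let $\varphi(\lambda)=\E[\Phi_\lambda(b)\mid\cF]$ and $\delta=\eta/(20p)$. Place a grid point at $0$ and at the first point where $\varphi$ has dropped by each further multiple of $\delta$. This gives an $\cF$-measurable grid $\lambda_1,\dots,\lambda_q$, with $\E q\le1+10Kn/(\delta s_n^2)$, such that every $\lambda$ has a grid point $\lambda_k\le\lambda$ with $\varphi(\lambda_k)-\varphi(\lambda)\le\delta$. By monotonicity,
\[
Y_g(\lambda)^+\le Y_g(\lambda_k)^++\Phi_{\lambda_k}(b)-\Phi_\lambda(b).
\]
Let $h_k(g)$ be the average of $Y_g(\lambda_k)^+$ over $\eps'$. As $\eps'$ is independent of $(\cF,\Gamma)$, the tuned value of $\lambda$ satisfies
\[
\E[Y_g(\lambda)^+\mid\cF,\Gamma]\le\delta+\max_kh_k(g).
\]
Given $\cF$, each $h_k(g)$ has mean at most $\beta(t^2/2+t)$, by \eqref{eq:Yplus}, and is a $\beta t$-Lipschitz function of a standard Gaussian vector, by \eqref{eq:lip}. An $l$-Lipschitz function $f$ of such a vector satisfies $\E e^{w(f-\E f)}\le e^{w^2l^2/2}$ for all $w\in\R$ \cite[Theorem~5.5]{BLM}. The usual maximal inequality and Jensen's inequality now give
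\[
\E\, Y_g(\lambda)^+\le\delta+\beta\big(t^2/2+t+t\sqrt{2\log\E q}\big).
\]
Hence $\Prob(E_4^c)\le\eta/5$ for $\beta=c'/\sqrt{\log(2n/s_n)}$, with $c'=c'(p,\kappa,K,\eta)$. So Lemma~\ref{lem:decouple} holds with this $\beta$ and the same $R$ and $D_0$.

In Appendix~\ref{app:key} we now have $\wh x=\bar x$. By \eqref{eq:mom0}, the choice $M=4K^2/\beta^2$ already gives $\Prob_\omega(\wh x\notin\cB)\le5/K^2$. Therefore Proposition~\ref{prop:key} holds with $M$ equal to a constant times $\log(2n/s_n)$, and with $R$ and $D$ unchanged. The proofs in Appendix~\ref{app:thms} only require a choice of $n$ for which $T/M$ is at least a constant times $m$ (Theorem~\ref{thm:lower}), or as large as we wish (Theorem~\ref{thm:never}, see \eqref{eq:choiceT}). The hypotheses on $T_{\log}$ provide such a choice. \qed

\subsection{Proofs of the results of Section~\ref{sec:upper}}\label{app:upper}

Write $x=\mu+Sw$, where $w\sim\cN(0,\bar\Sigma)$ and $\tr\bar\Sigma\le1$. Note that $\tr\Sigma\le1$.

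\begin{proof}[Proof of Theorem~\ref{thm:blind}]
We use the following case of \cite[Theorem~1.4]{LMPV}. If $Z$ is a $k\times n$ standard Gaussian matrix, $g\sim\cN(0,I_n)$ and $\mathcal T\subseteq\R^n$ is bounded, then with probability at least $1-e^{-\tau}$
\[
\sup_{v\in\mathcal T}\big|\|Zv\|-\sqrt k\|v\|\big|\le C_1\Big(\E\sup_{v\in\mathcal T}\ip{g}{v}+\sqrt\tau\sup_{v\in\mathcal T}\|v\|\Big),
\]
with $C_1$ absolute. Take $k=m-1$ and let $\mathcal T$ be the image of the unit ball under $\bar\Sigma^{1/2}$. The bracket is then at most $1+\sqrt\tau$. The bound extends to infinite dimension by monotone convergence along an eigenbasis of $\bar\Sigma$.

The operator $m\wh\Sigma$ is distributed as a sum of $m-1$ independent copies of $Sw\otimes Sw$. Moreover, by Gaussian concentration, $\|\wh\mu-\mu\|_H\le(1+\sqrt{2\tau})/\sqrt m$ with probability at least $1-e^{-\tau}$. Hence there is an absolute $C_2\ge1$ such that, with $t=C_2\sqrt{\tau/m}$ and with probability at least $1-2e^{-\tau}$,
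\[
\big|\ip{\wh\Sigma f}{f}^{1/2}-\ip{\Sigma f}{f}^{1/2}\big|\le t\|Sf\|,\qquad |\ip{\wh\mu-\mu}{f}|\le t\|Sf\|,\qquad f\in X .
\]
Take $C_0=\sqrt8\,C_2$, so that $8t^2/\delta=\delta\|j\|_{\HS}^{-2}$. From $(a+b)^2\le(1+\delta)a^2+2b^2/\delta$ we obtain
\[
\Sigma_{\wh\mu}\le(1+\delta)\wh\Sigma+\frac{8t^2}{\delta}S^2=B^2,\qquad \wh\Sigma\le(1+\delta)\Sigma+\frac{2t^2}{\delta}S^2 .
\]
The second inequality gives $B^2\le\Sigma+3\delta\Sigma+\frac32\delta\|j\|_{\HS}^{-2}S^2$, where the last two terms have total trace at most $5\delta$. Since $\ell(W,\cdot)$ is increasing, \eqref{eq:tik} and \eqref{eq:square} yield
\[
L=\ell(W_{B^2},\Sigma_{\wh\mu})\le\ell(W_{B^2},B^2)\le\ell(W,B^2)\le\ell(W,\Sigma)+5\delta\|I-WA\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
\emph{Step 1: estimation in the trace norm.} Let
\[
E=\frac1m\sum_l(x_l-\mu)\otimes(x_l-\mu)-\Sigma=S\bar ES .
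\]
Then $\E\|\bar E\|_{\HS}^2\le\E\|w\|^4/m\le3/m$. Let $P$ be the projection onto the first $n$ coordinates, and write $E=PE+P^\perp EP+P^\perp EP^\perp$. The first two terms have trace norm at most $\|PS\|_{\HS}\|\bar E\|_{\HS}$ each. The third has expected trace norm at most $2\tr(P^\perp\Sigma)\le2s_{n+1}^2$. Thus $\E\|E\|_1\le4\varrho_m$.

Since $\E\|\wh\mu-\mu\|^2\le1/m\le\varrho_m$, we have $\|E\|_1+2\|\wh\mu-\mu\|^2\le\delta$ with probability at least $1-6\varrho_m/\delta$. As $\wh\Sigma=\Sigma+E-(\wh\mu-\mu)\otimes(\wh\mu-\mu)$, on this event
\begin{equation}\label{eq:trace}
\|\Sigma_{\wh\mu}-\wh\Sigma\|_1\le\delta,\qquad\|\wh\Sigma-\Sigma\|_1\le\delta .
\end{equation}

\emph{Step 2: the saddle point.} Let $C=\wh\Sigma+F^\star$ and $Q=(I-W_CA)^*(I-W_CA)$. The map $C\mapsto W_C$ is smooth and $W_C$ minimizes $\ell(\cdot,C)$. Hence the derivative of the objective in \eqref{eq:aware} at $F^\star$, in the direction $F-F^\star$, is $\tr[Q(F-F^\star)]$. It is nonpositive for every admissible $F$.

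The operator $Q$ preserves $X_0$ and is the identity on $X_0^\perp$. If $X_0\ne X$, then $X_0$ contains a unit vector $f\in\ker A$, for which $\ip{Qf}{f}=1$. So the norm of $Q$ is attained on $X_0$, and $\tr(QF^\star)=\delta\|Q\|$. By \eqref{eq:trace} and \eqref{eq:square},
\[
L=\ell(W_C,\Sigma_{\wh\mu})\le\ell(W_C,\wh\Sigma)+\delta\|Q\|=\ell(W_C,C)\le\ell(W,C)\le\ell(W,\Sigma)+2\delta\|I-WA\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Apply Theorem~\ref{thm:lower} with $1/5$ in place of $\gamma$. For $m\le c\|j\|_{\HS}^2$, it gives a problem with $L-\Lst\ge3/5$ with probability at least $4/5$, which proves the lower bound. The upper bounds follow from Theorem~\ref{thm:blind} with $\tau=3$ and $5\delta\le\gamma$, and from Theorem~\ref{thm:aware} with $\delta=\gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Consider Theorem~\ref{thm:aware} with $\delta=\sqrt{\varrho_m}$ or, if $j$ is Hilbert--Schmidt, Theorem~\ref{thm:blind} with $\tau=\sqrt m$ and $m$ large. In both cases there are $\delta_m\to0$ such that, with probability tending to one, $L_N\le\ell(W,\Sigma)+\delta_m\|I-WA_N\|^2$ for all $N$ and $W$.

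Fix $\eta>0$. Since $L_N^\star$ is nonincreasing, there is $n$ such that $L_n^\star\le L_N^\star+\eta$ for all $N$. For each $N$, let $W$ be the optimal linear reconstruction from the first $\min\{n,N\}$ measurements. Then $\ell(W,\Sigma)\le L_N^\star+\eta$, and $I-WA_N$ takes at most $n$ different values. Hence $\sup_N(L_N-L_N^\star)\le\eta+O(\delta_m)$ with probability tending to one. This proves the first claim and (i)$\Rightarrow$(ii).

The implication (ii)$\Rightarrow$(iii) follows from $\cG_\Theta\subseteq\cG$. Finally, if (i) fails, Theorem~\ref{thm:never} gives each blind method a law in $\cG_\Theta$ and a measurement sequence with $\sup_N(L_N-L_N^\star)\ge1/4$ almost surely, for every $m$. So (iii) fails.
\end{proof}

\end{document}
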